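\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}

\title{On the Trade-off between Norm and Spectral Radius\\ in Two-Grid Methods with Hermitian Smoothers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note we ask how small the norm of a two-grid error propagation operator can be when its spectral radius is bounded by a prescribed number. We consider Hermitian positive definite systems, one fixed Hermitian smoother, and an exact Galerkin coarse grid correction of given dimension. For any numbers of pre- and post-smoothing steps, we find the minimal $A$-norm among all interpolation operators that place the spectrum in a given interval. The minimum has a closed form, and each column of our optimal interpolation operator combines at most two eigenvectors of the smoothing iteration. For methods with only pre- or only post-smoothing, the same operator is optimal in every unitarily invariant norm of the $A$-inner product. As consequences we obtain the exact trade-off of the $A$-norm against the spectral radius and, for convergent smoothers, against the condition number.
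\end{abstract}

\section{Introduction}
Consider a linear system
\[
Ax=b
\]
with a Hermitian positive definite matrix $A\in\C^{n\times n}$. A two-grid method for this system is specified by a smoother $M^{-1}$ and an interpolation operator $P\in\C^{n\times r}$ of rank $r\ge1$. With $\nu_1$ pre- and $\nu_2$ post-smoothing steps, where $\nu=\nu_1+\nu_2\ge1$, its error propagation operator is
\begin{equation}\label{eq:E}
E=S^{\nu_2}\,\Pi\,S^{\nu_1},\qquad S=I-M^{-1}A,\qquad \Pi=I-P(P^HAP)^{-1}P^HA .
\end{equation}
Throughout, $M$ is Hermitian and non-singular, as in the damped or block Jacobi method. Only $P$ varies, and no sparsity is imposed on it.

The matrix $Z=S^\nu$ is self-adjoint in the $A$-inner product. We write
\[
a_1\ge a_2\ge\cdots,\qquad b_1\ge b_2\ge\cdots
\]
for its positive eigenvalues and for the moduli of its negative eigenvalues, and continue both lists by zeros. The moduli of all its eigenvalues are $\mu_1\ge\dots\ge\mu_n$. We assume $\mu_{r+1}>0$, since otherwise $E=0$ can be achieved.

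The norm $\|E\|_A$ measures the first cycle, while the spectral radius $\rho(E)$ measures the asymptotic convergence. For the norm it is known that
\begin{equation}\label{eq:known}
\min_P\|E\|_A=\mu_{r+1},
\end{equation}
and that the $r$ slowest eigenvectors of $S$ form a minimizer. This goes back to \cite{XuZ17,Bra18}. See \cite{Krz25} for arbitrary $\nu_1,\nu_2$, and \cite{Krz25,NabR26} for nonsymmetric problems.

Garc\'ia Ramos and Nabben \cite{GarN19} showed that these eigenvectors also minimize $\rho(E)$ for the symmetric method, and for one post-smoothing step if $M-A$ is positive definite. For post-smoothing with other convergent Hermitian smoothers they obtained an upper bound, and they pointed out that the two criteria can lead to different interpolation operators. Ciaramella and Vanzan \cite{CiaV21} proved, for $r=1$ and common eigenvectors of $A$ and $S$, that mixing two eigenvectors with eigenvalues of opposite sign can reduce $\rho(E)$. For larger $r$ they reduced $\rho(E)$ numerically, and in their experiments $\|E\|_A$ went up.

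This raises the question of how much of the norm has to be given up for a smaller spectral radius. To our knowledge it has not been studied. We answer it for all methods \eqref{eq:E}. For post-smoothing only, and every $\rho\ge\rho_*:=\max\{a_{r+1},b_{r+1}\}$, the answer is
\begin{equation}\label{eq:front}
\min_{\rho(E)\le\rho}\|E\|_A^2=\max\Big\{\rho_*^2,\ \max_{\substack{i+j=r+1\\ i,j\ge1}}\big(a_ib_j-|a_i-b_j|\min\{\rho,a_i,b_j\}\big)\Big\}.
\end{equation}
Smaller values of $\rho$ cannot be reached. Section 2 proves the formula for arbitrary $\nu_1,\nu_2$ and for a general interval in place of $[-\rho,\rho]$. Section 3 shows that, with one-sided smoothing, the same interpolation operator is optimal in all unitarily invariant norms. Section 4 treats the condition number.

\section{Optimal interpolation under a spectral constraint}
After a similarity transformation with $A^{1/2}$ and a unitary change of basis, we may assume in all proofs that $A=I$ and that $S$ is real and diagonal. Then $\Pi$ is the orthogonal projector onto $\V=\mathcal R(P)^\perp$, which is an arbitrary subspace of codimension $r$.

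For a Hermitian matrix $Y$, we denote its compression to $\V$ by $Y_\V=Q^HYQ$, where the columns of $Q$ are an orthonormal basis of $\V$. Since $E=(S^{\nu_2}\Pi)(\Pi S^{\nu_1})$ has the same eigenvalues as $\Pi Z\Pi$, we have
\begin{equation}\label{eq:spec}
\sigma(E)=\{0\}\cup\sigma(Z_\V).
\end{equation}
This is a form of the characterization from \cite{GarKN20} on which \cite{GarN19} is based.

Fix an interval $J=[-\rho_-,\rho_+]$ with $\rho_\pm\ge0$. We call a subspace \emph{admissible} for $Z$ if $v^HZv\in J$ for all of its unit vectors $v$. By \eqref{eq:spec}, $\sigma(E)\subset J$ holds if and only if $\V$ is admissible.

We first look at two eigenvalues $a$ and $-b$ of $Z$. Let $\alpha=\nu_1/\nu$ and $\beta=\nu_2/\nu$, and use the conventions $0^0=1$ and $x_+=\max\{x,0\}$. For $a,b\ge0$ with $a+b>0$ and $t\in[0,1]$, put
\begin{align*}
h(a,b,t)&=\big(ta^{2\alpha}+(1-t)b^{2\alpha}\big)^{1/2}\big(ta^{2\beta}+(1-t)b^{2\beta}\big)^{1/2},\\
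t(a,b)&=\begin{cases}(b-\rho_-)_+/(a+b),&a\ge b,\\ 1-(a-\rho_+)_+/(a+b),&a<b.\end{cases}
\end{align*}
For $t=t(a,b)$, the number $ta-(1-t)b$ equals $-\min\{b,\rho_-\}$ in the first case and $\min\{a,\rho_+\}$ in the second. As a function of $t$, $h$ is nondecreasing in the first case and decreasing in the second. Therefore
\begin{equation}\label{eq:f}
f(a,b):=h(a,b,t(a,b))=\min\{h(a,b,t):\ t\in[0,1],\ ta-(1-t)b\in J\}.
\end{equation}

Let $u_i$ and $w_j$ be $A$-orthonormal eigenvectors of $S$ that belong to the nonzero eigenvalues $a_i$ and $-b_j$ of $Z$. We write $i'=r+1-i$, and for $1\le i\le r$ we define
\begin{equation}\label{eq:P}
t_i=t(a_i,b_{i'}),\qquad f_i=f(a_i,b_{i'}),\qquad p_i=\sqrt{1-t_i}\,u_i-\sqrt{t_i}\,w_{i'} .
\end{equation}
Here $a_i+b_{i'}>0$, because $\mu_{r+1}>0$. If $a_i$ or $b_{i'}$ is zero, the missing eigenvector has coefficient zero in $p_i$, and $f_i=0$. Our candidate for an optimal interpolation operator is
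\[
P_J=[p_1,\dots,p_r].
\]

The existence criterion in the next lemma is a special case of the theorem of Fan and Pall \cite{FanP57}. Combining eigenvectors in pairs is also a known device, see \cite{ChoKZ06,CiaV21}. Our task will be to show that the order and the weights in \eqref{eq:P} cannot be improved by any other $P$.

\begin{lemma}\label{lem:constr}
An interpolation operator with $\sigma(E)\subset J$ exists if and only if
\begin{equation}\label{eq:feas}
\rho_+\ge a_{r+1}\quad\text{and}\quad\rho_-\ge b_{r+1}.
\end{equation}
In this case $P_J$ is such an operator. For $P=P_J$, the nonzero singular values of $A^{1/2}EA^{-1/2}$ are the nonzero numbers among
\[
f_1,\dots,f_r,\quad a_{r+1},a_{r+2},\dots,\quad b_{r+1},b_{r+2},\dots,
\]
and $\|E^k\|_A\le\|E\|_A\,\rho(E)^{k-1}$ for all $k\ge1$.
\end{lemma}

\begin{proof}
If $a_{r+1}>0$, then $\V$ contains a unit vector $v\in\spann\{u_1,\dots,u_{r+1}\}$, and $v^HZv\ge a_{r+1}$. The same argument applies to $b_{r+1}$. Hence \eqref{eq:feas} is necessary.

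Let $P=P_J$. Decompose $\C^n$ orthogonally into the $r$ spaces $\spann\{u_i,w_{i'}\}$, with missing vectors left out, and the lines spanned by the remaining eigenvectors. All these spaces are invariant under $S$ and $\Pi$. On the remaining eigenvectors we have $E=Z$, with eigenvalues in $[-b_{r+1},a_{r+1}]$. If the $i$-th space is a line, $E$ vanishes on it. Otherwise $E$ acts on it as
\[
(S^{\nu_2}v_i)(S^{\nu_1}v_i)^H,\qquad v_i=\sqrt{t_i}\,u_i+\sqrt{1-t_i}\,w_{i'} .
\]
This block has norm $f_i$ and the eigenvalues $0$ and $t_ia_i-(1-t_i)b_{i'}\in J$. Finally, each block $F$ has rank at most one, so $F^k=(\tr F)^{k-1}F$.
\end{proof}

For the lower bound we need to know what a bound on $\|E\|$ implies for a single vector $v\in\V$. If $\nu_1=0$, it simply bounds $\|Zv\|$. With smoothing on both sides we use the following inequality.

\begin{lemma}\label{lem:psi}
For $\gamma\in[0,1]$ and $x,y>0$ let
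\[
\Psi(x,y)=x^2+y^2-2-\Big(\frac{x^2-1-\gamma(y^2-1)}{x+\gamma y}\Big)^2 .
\]
\begin{enumerate}
\item[(a)] Let $X=\diag(x_j)$ and $Y=\diag(y_j)$ be nonnegative, and let $\Pi$ be an orthogonal projector with $\|Y\Pi X\|_2\le1$. Let $v=\Pi v$ be a unit vector with $x_jy_j>0$ whenever $v_j\ne0$. Then
\[
\sum_{v_j\ne0}|v_j|^2\,\Psi(x_j,y_j)\le0 .
\]
\item[(b)] In the region $xy\ge1$, the quotient $\Psi(x,y)/(xy)$ is nondecreasing in each of the two variables $xy$ and $y/x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By continuity we may assume $\gamma>0$. On the support of $v$ put
\[
\tau_j=\frac{x_j^2-1-\gamma(y_j^2-1)}{(x_j+\gamma y_j)^2},\qquad
\xi_j=x_j(1-\tau_j)v_j,\qquad \eta_j=y_j(1+\gamma\tau_j)v_j,
\]
and let these numbers be zero elsewhere. The vectors $e=X\xi-v$ and $g=Y\eta-v$ satisfy
\[
(e-\gamma g)_j=2\gamma x_jy_j\tau_jv_j .
\]
Moreover, $\|\Pi(XY)^{1/2}\|_2^2=\rho(\Pi XY)=\rho(Y\Pi X)\le1$. With the polarization identity this gives
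\[
2\re g^H\Pi e\ \ge\ -\frac1{2\gamma}\|\Pi(e-\gamma g)\|_2^2\ \ge\ -2\gamma\sum_jx_jy_j\tau_j^2|v_j|^2 .
\]
From $\|Y\Pi X\|_2\le1$ and $\Pi v=v$ we now obtain
\begin{align*}
0&\ge2\re\,(v+g)^H\Pi(v+e)-\|\xi\|_2^2-\|\eta\|_2^2\\
&=2v^HX\xi-\|\xi\|_2^2+2v^HY\eta-\|\eta\|_2^2-2+2\re g^H\Pi e\\
&\ge\sum_j|v_j|^2\big(x_j^2(1-\tau_j^2)+y_j^2(1-\gamma^2\tau_j^2)-2-2\gamma x_jy_j\tau_j^2\big).
\end{align*}
The last bracket equals $x_j^2+y_j^2-2-\tau_j^2(x_j+\gamma y_j)^2=\Psi(x_j,y_j)$.

(b) Expanding the square gives the factorization
\[
\Psi(x,y)=(xy-1)\,\frac{2\gamma(x^2+y^2)+(1+\gamma)^2xy+(1-\gamma)^2}{(x+\gamma y)^2}.
\]
With $\omega=1/(xy)\in(0,1]$, $z=y/x$ and $c=(1+\gamma)^2+(1-\gamma)^2\omega$, it becomes
\[
\frac{\Psi(x,y)}{xy}=(1-\omega)\,\frac{2\gamma(1+z^2)+cz}{(1+\gamma z)^2}.
\]
Both $1-\omega$ and $(1-\omega)c$ are nonincreasing in $\omega$. The derivative of the last fraction with respect to $z$ is
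\[
\frac{c-4\gamma^2+\gamma z(4-c)}{(1+\gamma z)^3},
\]
which is nonnegative because $4\gamma^2\le c\le4$.
\end{proof}

We can now prove that $P_J$ is optimal.

\begin{theorem}\label{thm:main}
Let $A$ be Hermitian positive definite, let $M$ be Hermitian and non-singular, and let $E$ be given by \eqref{eq:E}, with $\mu_{r+1}>0$. If $J=[-\rho_-,\rho_+]$ satisfies \eqref{eq:feas}, then
\[
\min_{P:\ \sigma(E)\subset J}\|E\|_A=N(J):=\max\{a_{r+1},\,b_{r+1},\,f_1,\dots,f_r\}.
\]
The minimum is attained by $P_J$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:constr}, $P_J$ gives the value $N(J)$. Let $P$ be any operator with $\sigma(E)\subset J$. Since $E-Z$ has rank at most $r$, we have $\|E\|\ge\mu_{r+1}\ge\max\{a_{r+1},b_{r+1}\}$. It remains to show $\|E\|\ge f_i$ for a fixed $i\in\{1,\dots,r\}$. Put $a=a_i$ and $b=b_{i'}$.

The signs of the eigenvalues of $S$ do not affect the norm, so $\|E\|=\||Z|^\beta\Pi|Z|^\alpha\|$. Taking adjoints, we may assume $\alpha\le\beta$. Replacing $(Z,J)$ by $(-Z,-J)$, we may assume $a\ge b$. If $a=b$ or $b\le\rho_-$, then $f_i=b\le\mu_{r+1}$ and we are done. So let $a>b>\rho_-$. Then $0<t_i<1$ and $t_ia-(1-t_i)b=-\rho_-$.

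Suppose that $\|E\|<f_i$. By continuity there is a $t\in(0,t_i)$ with $\|E\|\le h(a,b,t)$. Define
\[
x(s)=\frac{s^\alpha}{(ta^{2\alpha}+(1-t)b^{2\alpha})^{1/2}},\qquad
y(s)=\frac{s^\beta}{(ta^{2\beta}+(1-t)b^{2\beta})^{1/2}} .
\]
We have $1\le x(a)\le y(a)$ and $y(a)>1$. Hence
\[
\gamma=\frac{x(a)^2-1}{y(a)^2-1}\in[0,1].
\]
With this $\gamma$, put $\psi(s)=\Psi(x(s),y(s))$. The functions $x^2-1$ and $y^2-1$ have mean zero for the weights $t$ at $a$ and $1-t$ at $b$. Thus $x^2-1-\gamma(y^2-1)$, which vanishes at $a$, also vanishes at $b$. At both points $\psi=x^2+y^2-2$, and so
\begin{equation}\label{eq:psi1}
\psi(a)>0,\qquad \psi(b)=-\frac t{1-t}\,\psi(a).
\end{equation}
The product $x(s)y(s)$ is proportional to $s$, and $y(s)/x(s)$ is nondecreasing. Lemma \ref{lem:psi}(b) therefore gives
\begin{equation}\label{eq:psi2}
\psi(s)\ge\frac sa\,\psi(a)\qquad\text{for }s\ge a .
\end{equation}

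Since $i+i'=r+1$, the space $\V$ contains a unit vector $v=v^++v^-$ with
\[
v^+\in\spann\{u_1,\dots,u_i\},\qquad v^-\in\spann\{w_1,\dots,w_{i'}\}.
\]
Let $D$ arise from $|Z|$ by lowering the entries $b_1,\dots,b_{i'}$ to $b$. The powers $D^\alpha$ and $D^\beta$ differ from those of $|Z|$ by diagonal contractions, so $\|y(D)\,\Pi\,x(D)\|\le1$. Put $m=\|v^-\|^2$ and $q=(v^+)^HZv^+$. Lemma \ref{lem:psi}(a), together with \eqref{eq:psi1} and \eqref{eq:psi2}, yields
\[
q\le\frac{ta}{1-t}\,m .
\]
Since also $q\ge a(1-m)$, it follows that $m\ge1-t$. From $t<t_i$ we have $ta-(1-t)b<-\rho_-\le0$. Consequently
\[
v^HZv\le q-bm\le\frac m{1-t}\big(ta-(1-t)b\big)<-\rho_- ,
\]
which contradicts the admissibility of $\V$.
\end{proof}

If $\nu_1=0$ or $\nu_2=0$, then
\begin{equation}\label{eq:fone}
f(a,b)^2=\begin{cases}b^2+(a-b)(b-\rho_-)_+,&a\ge b,\\ a^2+(b-a)(a-\rho_+)_+,&a\le b,\end{cases}
\end{equation}
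and the choice $J=[-\rho,\rho]$ gives \eqref{eq:front}. For general $\nu_1,\nu_2$ we write $N(\rho)=N([-\rho,\rho])$ and draw the following conclusions.

\begin{corollary}\label{cor:front}
Let $A$, $M$ and $E$ be as in Theorem \ref{thm:main}, and let $C,\rho\ge0$.
\begin{enumerate}
\item[(a)] Some $P$ satisfies $\|E^k\|_A\le C\rho^{k-1}$ for all $k\ge1$ if and only if $\rho\ge\rho_*$ and $C\ge N(\rho)$.
\item[(b)] Some $P$ minimizes both $\|E\|_A$ and $\rho(E)$ if and only if $N(\rho_*)=\mu_{r+1}$.
\item[(c)] If $\mu_r>\mu_{r+1}$, then every minimizer of $\|E\|_A$ has $\rho(E)=\mu_{r+1}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The estimate in (a) implies $\rho(E)\le\rho$ and $\|E\|_A\le C$. The conditions are thus necessary by Lemma \ref{lem:constr} and Theorem \ref{thm:main}, and $P_J$ shows that they are sufficient. Part (b) follows from $\min_P\rho(E)=\rho_*$ and \eqref{eq:known}.

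For (c), suppose that $\rho=\rho(E)<\mu_{r+1}$, and choose $r+1$ eigenvalues of $Z$ of largest modulus. Since $\rho_*<\mu_{r+1}$, both signs occur among them. If $i$ of them are positive, then
\[
\rho<\min\{a_i,b_{i'}\}=\mu_{r+1}<\mu_r\le\max\{a_i,b_{i'}\}.
\]
For $J=[-\rho,\rho]$ we get $0<t_i<1$, and hence $\|E\|_A\ge f_i>\mu_{r+1}$.
\end{proof}

Neither $\min_P\|E\|_A$ nor $\min_P\rho(E)$ depends on how the $\nu$ steps are divided between pre- and post-smoothing. The trade-off can depend on it, and the most even division is best.

\begin{corollary}\label{cor:split}
Under the assumptions of Theorem \ref{thm:main}, fix $\nu$ and $J$. Then $N(J)$ is a nondecreasing function of $\theta=|\nu_2-\nu_1|/\nu$, and
\[
N(J)\le\min\big\{\sqrt{\mu_1\mu_{r+1}},\ 2\mu_{r+1}(\mu_1/\mu_{r+1})^{\theta/2}\big\}.
\]
\end{corollary}

\begin{proof}
For $a,b>0$, Lagrange's identity gives
\[
h(a,b,t)^2=(ta+(1-t)b)^2+4t(1-t)\,ab\,\sinh^2\big(\tfrac\theta2\ln\tfrac ab\big).
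\]
Since $t(a,b)$ does not depend on $\theta$, the monotonicity follows. The value $t=b/(a+b)$ is always allowed in \eqref{eq:f}, so
\[
f(a,b)\le\frac{2ab}{a+b}\cosh\big(\tfrac\theta2\ln\tfrac ab\big).
\]
The right-hand side is at most $\sqrt{ab}$, and at most $2\min\{a,b\}^{1-\theta/2}\max\{a,b\}^{\theta/2}$. Now use $\min\{a_i,b_{i'}\}\le\mu_{r+1}$ and $\rho_*\le\mu_{r+1}$.
\end{proof}

Let us look at two examples with one smoothing step. For $A=I$, $S=\diag(0.9,-0.1)$ and $r=1$ we have $N(\rho)^2=0.09-0.8\rho$ on $[0,0.1]$. Reducing the spectral radius from $0.1$ to $0$ triples the norm, and the bound $\sqrt{\mu_1\mu_{r+1}}$ is attained.

Next, take the five-point Laplacian with $10\times10$ unknowns, the undamped Jacobi smoother and $r=15$. The eigenvalues of $S$ are $\frac12(\cos\frac{j\pi}{11}+\cos\frac{k\pi}{11})$ with $1\le j,k\le10$. Thus $a_i=b_i$, $\mu_{16}=a_8\approx0.748$ and $\rho_*=a_{16}\approx0.535$. These numbers agree with the truncated values $0.74$ and $0.53$ in \cite[Table 1]{CiaV21}, where the numerically optimized operator has $A$-norm $0.88$. For $\rho=\rho_*$ we have $f_i=f_{16-i}$, and $f_1,\dots,f_7$ are approximately
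\[
0.557,\quad0.556,\quad0.648,\quad0.644,\quad0.669,\quad0.701,\quad0.694,
\]
while $f_8=a_8$. Hence $N(\rho_*)=\mu_{16}$. In this example the increase of the norm can be avoided entirely, and $P_J$ is optimal for both criteria.

\section{Optimal interpolation with respect to unitarily invariant norms}
In this section $\nu_1=0$ or $\nu_2=0$, so that $f$ is given by \eqref{eq:fone}. The $A$-norm describes only the worst initial error. The Frobenius norm of $A^{1/2}EA^{-1/2}$, for instance, describes an average one. Without a spectral constraint, the slowest eigenvectors are optimal for every unitarily invariant norm by Mirsky's theorem \cite{Mir60}. We show that $P_J$ has the same property under the constraint $\sigma(E)\subset J$. The first lemma explains the opposite ordering in \eqref{eq:P}.

\begin{lemma}\label{lem:rearr}
The function $f$ in \eqref{eq:fone} is nondecreasing in each variable on $(0,\infty)^2$. If two lists of positive numbers of equal length are matched in pairs $(a,b)$, the product of the values $f(a,b)$ is minimal when the lists are oppositely ordered.
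\end{lemma}

\begin{proof}
For fixed $b$, the function $\ln f^2$ is continuous and piecewise smooth in $a$, with
\[
\frac{\partial}{\partial a}\ln f^2=\begin{cases}
0,&b<a,\ b\le\rho_-,\\
\big(a+\rho_-b/(b-\rho_-)\big)^{-1},&b<a,\ b>\rho_-,\\
2/a,&b>a,\ a<\rho_+,\\
\big(a-\rho_+b/(b+\rho_+)\big)^{-1},&b>a,\ a>\rho_+ .
\end{cases}
\]
This derivative is nonnegative. Monotonicity in $b$ follows by exchanging the roles of $(a,\rho_+)$ and $(b,\rho_-)$.

As a function of $b$, the derivative is nondecreasing and at most $1/a$ for $b<a$. It is nondecreasing and at least $1/a$ for $b>a$. Integration with respect to $a$ therefore gives
\[
f(a,\tilde b)f(\tilde a,b)\le f(a,b)f(\tilde a,\tilde b)\qquad\text{for }a\le\tilde a,\ b\le\tilde b .
\]
Repeated exchanges of partners prove the second assertion.
\end{proof}

The next lemma is the main tool of this section. We state it for a general matrix $Z$, because it will be applied to a compression.

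\begin{lemma}\label{lem:det}
Let $r\ge0$, and let $Z$ be a non-singular Hermitian matrix with $n_+\ge r$ positive eigenvalues $a_i$ and $n_-\ge r$ negative eigenvalues $-b_j$, ordered as before. Let $\V$ be an admissible subspace of codimension $r$. Then, with $f$ from \eqref{eq:fone},
\begin{equation}\label{eq:det}
\big(\det(Z^2)_\V\big)^{1/2}\ge\prod_{i=1}^rf(a_i,b_{r+1-i})\prod_{i=r+1}^{n_+}a_i\prod_{j=r+1}^{n_-}b_j .
\end{equation}
\end{lemma}

\begin{proof}
The case $r=0$ is trivial. For $r\ge1$ we first reduce the problem to subspaces built from pairs of eigenvectors. Let $\phi(s)=\operatorname{dist}(s,J)^2$. For $k\ge1$, minimize
\[
\ln\det(Q^HZ^2Q)+k\tr\phi(Q^HZQ)
\]
over the compact set of matrices $Q$ with $\dim\V$ orthonormal columns. The function $\tr\phi(T)$ is the squared Frobenius distance from $T$ to the convex set of Hermitian matrices with spectrum in $J$. It is differentiable, with gradient $\phi'(T)$.

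At a minimizer $Q$ put
\[
T=Q^HZQ,\qquad G=Q^HZ^2Q,\qquad W=G-T^2,\qquad\Phi=k\phi'(T).
\]
The derivative vanishes in every direction $\dot Q$ with $Q^H\dot Q=0$. Thus the columns of $Z^2QG^{-1}+ZQ\Phi$ lie in the range of $Q$, and this matrix equals $Q(I+T\Phi)$. Multiplication by $G$ from the right gives
\begin{equation}\label{eq:stat}
Z^2Q=QG-(ZQ-QT)\Phi G .
\end{equation}
Multiplication by $Q^HZ$ from the left then gives
\[
Q^HZ^3Q=TG-W\Phi G=T^3-W\Phi W+TW-W\Phi T^2 .
\]
The matrices $Q^HZ^3Q$, $T^3$ and $W\Phi W$ are Hermitian. Hence so is $TW-W\Phi T^2$, which means that $W$ commutes with $T+T^2\Phi$. Since $0\in J$, the function $s\mapsto s+ks^2\phi'(s)$ is strictly increasing. It follows that $W$, and with it $G$, commutes with $T$.

We may therefore choose $Q$ so that $T$, $G$ and $\Phi$ are diagonal. Its columns $v_j$ then have two properties:
\begin{enumerate}
\item[(i)] $v_j^Hv_l=v_j^HZv_l=v_j^HZ^2v_l=0$ for $j\ne l$;
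\item[(ii)] $v_j$, $Zv_j$ and $Z^2v_j$ are linearly dependent, by \eqref{eq:stat}.
\end{enumerate}
Let $k\to\infty$ along a subsequence for which $Q$ converges. Properties (i) and (ii) persist in the limit. The minimal values are at most $\ln\det(Z^2)_\V$, and $\ln\det G$ is bounded below. Hence $\tr\phi(T)\to0$, and the limiting vectors satisfy
\[
v_j^HZv_j\in J,\qquad\prod_j\|Zv_j\|\le\big(\det(Z^2)_\V\big)^{1/2}.
\]

It remains to bound this product from below. By (i) and (ii), the spaces $\spann\{v_j,Zv_j\}$ are mutually orthogonal invariant planes or lines. The eigenvalues of $Z$, counted with multiplicity, thus fall into three classes. The \emph{pairs} belong to the planes. The \emph{singles} belong to the lines; they lie in $J$ and contribute their modulus to the product. The other eigenvalues are \emph{omitted}. Counting dimensions, the number of pairs plus the number of omitted eigenvalues is $r$.

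A pair $(a,-b)$ of opposite signs contributes at least $f(a,b)$ by \eqref{eq:f}. We make two kinds of changes, which preserve the count $r$ and do not increase the product.

First, consider a pair of equal signs. Its eigenvalue of smaller modulus lies between $0$ and $v_j^HZv_j$, hence in $J$, and this modulus is at most $\|Zv_j\|$. We make this eigenvalue a single and omit the other one.

Second, once all pairs have opposite signs, suppose that a positive eigenvalue $a$ is omitted. At most $r-1<n_-$ negative eigenvalues are then paired or omitted, so there is a negative single $-b$. Since $f(a,b)\le b$ by \eqref{eq:f}, we may join $a$ and $-b$ into a pair with contribution $f(a,b)$. Omitted negative eigenvalues are treated in the same way.

We end with $r$ pairs of opposite signs, $n_+-r$ positive singles and $n_--r$ negative singles. Put $L=\|Z\|$. By \eqref{eq:fone}, a positive eigenvalue $a\in J$ satisfies $a=f(a,L)$, and a negative eigenvalue $-b\in J$ satisfies $b=f(L,b)$. Our lower bound is thus the product of the values of $f$ over a matching of the lists
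\[
(\underbrace{L,\dots,L}_{n_--r},a_1,\dots,a_{n_+})\quad\text{and}\quad(\underbrace{L,\dots,L}_{n_+-r},b_1,\dots,b_{n_-}).
\]
By Lemma \ref{lem:rearr} it is at least the product for the opposite ordering. The existence of $\V$ implies \eqref{eq:feas}, so $a_i\in J$ and $-b_i\in J$ for $i>r$. That product is therefore the right-hand side of \eqref{eq:det}.
\end{proof}

To pass from the determinant to products of leading singular values, we select subspaces adapted to the ordered eigenvectors. This idea comes from Wielandt's minimax principle \cite{Wie55}.

\begin{theorem}\label{thm:uin}
Under the assumptions of Theorem \ref{thm:main}, let $\nu_1=0$ or $\nu_2=0$. Denote the singular values of $A^{1/2}EA^{-1/2}$ by $s_1(P)\ge\dots\ge s_n(P)$. Then every $P$ with $\sigma(E)\subset J$ satisfies
\begin{equation}\label{eq:maj}
\prod_{j=1}^ls_j(P)\ge\prod_{j=1}^ls_j(P_J),\qquad l=1,\dots,n .
\end{equation}
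Consequently, $P_J$ minimizes every unitarily invariant norm of $A^{1/2}EA^{-1/2}$ subject to $\sigma(E)\subset J$.
\end{theorem}

\begin{proof}
Taking adjoints if necessary, let $E=Z\Pi$. We extend the notation $i'=r+1-i$ to all integers, and put $f_i=a_i$ for $i>r$ and $f_i=b_{i'}$ for $i<1$. By Lemma \ref{lem:constr}, the nonzero $s_j(P_J)$ are the nonzero $f_i$, $i\in\mathbb Z$. So it suffices to prove
\[
s_1(P)\cdots s_l(P)\ge\prod_{i\in K}f_i
\]
for every set $K$ of $l$ integers with $f_i>0$ for $i\in K$.

Let $i_1<i_2<\cdots$ be the positive elements of $K$, and let $j_1<j_2<\cdots$ be the positive elements of $\{i':i\in K\}$. Put $\tilde r=|K\cap[1,r]|$. The two sequences have $l+\tilde r$ elements in total, and each has at least $\tilde r$. Moreover,
\begin{equation}\label{eq:idx}
i_m+j_{\tilde r+1-m}=r+1\qquad\text{for }1\le m\le\tilde r .
\end{equation}
We claim that there are subspaces $\U$ and $\tilde\V\subset\U\cap\V$, of dimensions $l+\tilde r$ and $l$, with the following property. The eigenvalues of $\tilde Z=Z_\U$ consist of one number $\tilde a_m$ for each $i_m$ and one number $-\tilde b_m$ for each $j_m$, where $\tilde a_m$ and $\tilde b_m$ are nonincreasing in $m$ and
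\begin{equation}\label{eq:dom}
\tilde a_m\ge a_{i_m}>0,\qquad\tilde b_m\ge b_{j_m}>0 .
\end{equation}

The claim does not require admissibility. Assume first that all $r\times r$ minors of $P$ are nonzero in the eigenvector basis. Then the span of any $r+1$ basis vectors contains a vector of $\V$ whose $r+1$ coordinates are all nonzero. For $i\in K$ choose such a vector $v_i$, using
\begin{itemize}
\item $u_1,\dots,u_i,w_1,\dots,w_{i'}$ if $1\le i\le r$,
\item $u_{i-r},\dots,u_i$ if $i>r$,
\item $w_{i'-r},\dots,w_{i'}$ if $i<1$.
\end{itemize}
Let $v_i^+$ and $v_i^-$ be the components of $v_i$ in the positive and negative spectral subspaces of $Z$. The vectors $v_i^+$ with $i\ge1$ are in echelon form, hence independent, and so are the vectors $v_i^-$ with $i'\ge1$. The other components vanish. It follows that the $v_i$ are independent.

Let $\tilde\V$ be the span of the $v_i$, let $\U^\pm$ be the span of the $v_i^\pm$, and put $\U=\U^+\oplus\U^-$. Then $\tilde Z=Z_{\U^+}\oplus Z_{\U^-}$. The space $\U^+$ meets $\spann\{u_1,\dots,u_{i_m}\}$ in dimension at least $m$, and likewise for $\U^-$. The Courant--Fischer theorem gives \eqref{eq:dom}.

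An arbitrary $P$ is a limit of matrices with nonzero minors. Along a subsequence, orthonormal bases of the corresponding spaces $\tilde\V$ and $\U^\pm$ converge. The dimensions, the inclusions and \eqref{eq:dom} are preserved in the limit. This proves the claim.

Now let $\V$ be admissible for $Z$. Then $\tilde\V$ is admissible for $\tilde Z$, and it has codimension $\tilde r$ in $\U$. We use, in this order, Cauchy interlacing, the inequality $\|Zv\|\ge\|\tilde Zv\|$ for $v\in\U$, and Lemma \ref{lem:det}:
\begin{align*}
s_1(P)\cdots s_l(P)&\ge\big(\det(Z^2)_{\tilde\V}\big)^{1/2}\ge\big(\det(\tilde Z^2)_{\tilde\V}\big)^{1/2}\\
&\ge\prod_{m=1}^{\tilde r}f(\tilde a_m,\tilde b_{\tilde r+1-m})\prod_{m>\tilde r}\tilde a_m\prod_{m>\tilde r}\tilde b_m .
\end{align*}
By \eqref{eq:idx}, \eqref{eq:dom} and the monotonicity of $f$, the last expression is at least $\prod_{i\in K}f_i$. This proves \eqref{eq:maj}.

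The inequalities \eqref{eq:maj} imply the corresponding inequalities for partial sums. Fan's dominance theorem then gives the statement on norms; see \cite[Chapters II and IV]{Bha97} for both facts.
\end{proof}

\section{The trade-off with respect to the condition number}
We return to arbitrary $\nu_1,\nu_2$ and assume that the smoother converges, that is, $\rho(S)<1$. Write $E=I-BA$, where $B$ is the two-grid preconditioner. By \eqref{eq:spec}, the eigenvalues of $BA$ are positive. We denote the ratio of the largest to the smallest one by $\kappa(BA)$. Since the two ends of $J$ can be chosen independently, Theorem \ref{thm:main} applies to this quantity as well.

\begin{theorem}\label{thm:kappa}
Let $A$, $M$ and $E$ be as in Theorem \ref{thm:main}, and let $\rho(S)<1$. An interpolation operator with $\kappa(BA)\le\kappa_0$ exists if and only if
\[
\kappa_0\ge\kappa_*:=\frac{1+b_{r+1}}{1-a_{r+1}} .
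\]
In this case, with $J_x=[1-\kappa_0(1-x),\,x]$,
\[
\min_{\kappa(BA)\le\kappa_0}\|E\|_A=\min\Big\{N(J_x):\ a_{r+1}\le x\le1-\frac{1+b_{r+1}}{\kappa_0}\Big\}.
\]
For $J=[-b_{r+1},a_{r+1}]$, the operator $P_J$ minimizes both $\rho(E)$ and $\kappa(BA)$, and it has the smallest $\|E\|_A$ among all minimizers of $\kappa(BA)$.
\end{theorem}

\begin{proof}
Let $\kappa(BA)\le\kappa_0$ and $x=\lambda_{\max}(E)<1$. Lemma \ref{lem:constr} gives $x\ge a_{r+1}$ and
\[
1+b_{r+1}\le1-\lambda_{\min}(E)\le\kappa_0(1-x).
\]
Hence $\kappa_0\ge\kappa_*$, the number $x$ lies in the stated range, and $\sigma(E)\subset J_x$. Conversely, for $x$ in this range, $J_x$ satisfies \eqref{eq:feas}, and $\sigma(E)\subset J_x$ implies $\kappa(BA)\le\kappa_0$. The formula now follows from Theorem \ref{thm:main} and the continuity of $N(J_x)$ in $x$. For $\kappa_0=\kappa_*$ the only interval is $J_x=[-b_{r+1},a_{r+1}]$.
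\end{proof}

For one smoothing step, let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $M^{-1}A$. Then
\[
\kappa_*=\frac{\max\{1,\lambda_{n-r}\}}{\min\{1,\lambda_{r+1}\}}.
\]
So, with $\kappa$ understood as the ratio of the extreme eigenvalues, the value $\lambda_n/\lambda_{r+1}$ stated in \cite[Theorem 3.2]{GarN19} is not the minimum in general. For $A=I$, $M^{-1}=\diag(\frac12,1,\frac32)$ and $P=(1,0,1)^T$, all eigenvalues of $BA$ equal one, whereas $\lambda_3/\lambda_2=\frac32$.

\section{Conclusion}
For Galerkin two-grid methods with a Hermitian positive definite matrix and one Hermitian smoother, we determined the smallest $A$-norm that is compatible with a prescribed spectral interval. An optimal interpolation operator pairs the $i$-th largest positive eigenvalue of $S^\nu$ with its $(r+1-i)$-th most negative eigenvalue. With one-sided smoothing it is optimal for all unitarily invariant norms. We have not decided whether this stronger property holds with smoothing on both sides.

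The Galerkin restriction $R=P^H$ cannot be dropped from these results. Take $A=I$, $S=\diag(a,-b)$ with distinct $a,b\in(0,1)$, and one post-smoothing step. The choice $P=(1,-1)^T$ and $R=(a,-b)$ gives a nilpotent error propagation operator of norm $2ab/(a+b)$, which is less than $N(0)=\sqrt{ab}$. The trade-off for independent restriction operators, and for non-Hermitian smoothers, is not treated here.

\begin{thebibliography}{99}
\bibitem{Bha97} R. Bhatia, \emph{Matrix Analysis}, Springer, New York, 1997.
\bibitem{Bra18} J. Brannick, F. Cao, K. Kahl, R. D. Falgout, and X. Hu, \emph{Optimal interpolation and compatible relaxation in classical algebraic multigrid}, SIAM J. Sci. Comput., 40 (2018), pp. A1473--A1493.
\bibitem{ChoKZ06} M.-D. Choi, D. W. Kribs, and K. \.Zyczkowski, \emph{Higher-rank numerical ranges and compression problems}, Linear Algebra Appl., 418 (2006), pp. 828--839.
\bibitem{CiaV21} G. Ciaramella and T. Vanzan, \emph{On the asymptotic optimality of spectral coarse spaces}, arXiv:2103.09598, 2021.
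\bibitem{FanP57} K. Fan and G. Pall, \emph{Imbedding conditions for Hermitian and normal matrices}, Canad. J. Math., 9 (1957), pp. 298--304.
\bibitem{GarKN20} L. Garc\'ia Ramos, R. Kehl, and R. Nabben, \emph{Projections, deflation, and multigrid for nonsymmetric matrices}, SIAM J. Matrix Anal. Appl., 41 (2020), pp. 83--105.
\bibitem{GarN19} L. Garc\'ia Ramos and R. Nabben, \emph{On optimal algebraic multigrid methods}, arXiv:1906.01381, 2019.
\bibitem{Krz25} O. A. Krzysik, B. S. Southworth, G. A. Wimmer, A. Ali, J. Brannick, and K. Kahl, \emph{Optimal transfer operators in algebraic two-level methods for nonsymmetric and indefinite problems}, arXiv:2505.05598, 2025.
\bibitem{Mir60} L. Mirsky, \emph{Symmetric gauge functions and unitarily invariant norms}, Quart. J. Math., 11 (1960), pp. 50--59.
\bibitem{NabR26} R. Nabben and L. Rooch, \emph{Optimal transfer operators for nonsymmetric two-grid methods}, arXiv:2604.21648, 2026.
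\bibitem{Wie55} H. Wielandt, \emph{An extremum property of sums of eigenvalues}, Proc. Amer. Math. Soc., 6 (1955), pp. 106--110.
\bibitem{XuZ17} J. Xu and L. Zikatanov, \emph{Algebraic multigrid methods}, Acta Numer., 26 (2017), pp. 591--721.
\end{thebibliography}

\end{document}
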